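\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[The null controllable region of linear feedback]{The null controllable region of linear and affine time-varying feedback for analytic systems with at least two inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $\dot x=f(x)+Bu+w(t)$, where $f$ is real analytic on $\R^n$, $f(0)=0$ and the linearization at the origin is controllable, and ask which compact sets can be brought to the origin by a memoryless law $u=K(t)x+v(t)$. Suppose that $\rank B\ge2$ and that $f$ is not a Riccati field $Ax+(q^\top x)x$, $q\neq0$. We prove that every compact set which some continuous state feedback brings uniformly to the origin in time $T_0$ is brought there by such a law in any time $T>T_0$. The control is bounded, and small disturbances that vanish fast enough at $T$ are tolerated. The term $v$ can be dropped if the given feedback vanishes at the origin and $f$ satisfies an explicit condition excluding scaling symmetries; there is a variant for odd systems. With this additional condition, global asymptotic stabilizability by continuous feedback implies semiglobal exponential stabilizability by a periodic linear gain. No growth or triangularity condition is imposed on $f$. Counterexamples show that the theorem fails for a single input and for Riccati fields. The proof gives no bound on the gains.
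\end{abstract}

\keywords{Nonlinear systems, null controllable region, linear time-varying feedback, semiglobal stabilization, control of diffeomorphisms.}
\subjclass[2020]{93B05, 93B27, 93C10, 93D15}

\maketitle

\section{Introduction}

The object of this paper is the control system
\begin{equation}\label{sys}
\dot x=f(x)+Bu+w(t),
\end{equation}
with state $x\in\R^n$, unconstrained input $u\in\R^m$ and an unknown continuous disturbance $w$. The drift $f$ is real analytic on $\R^n$ and $f(0)=0$; a constant term can be moved into $w$. We write $A=Df(0)$ and use $|\cdot|$ for the Euclidean norm. Unless a disturbance is mentioned, $w=0$.

\begin{defi}
A continuous feedback $k:[0,T)\times\R^n\to\R^m$ {\bf steers} a compact set $C$ {\bf in time} $T$ if all maximal solutions of \eqref{sys} with $u=k(t,x)$ and $x(0)\in C$ exist on $[0,T)$ and tend to $0$ uniformly as $t\to T$. The feedback is an {\bf affine law} if $k=K(t)x+v(t)$, and a {\bf linear law} if moreover $v=0$.
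\end{defi}

For linear systems, Kalman's rank condition yields linear laws that steer every compact set in a prescribed time \cite{Zhou}; see \cite{XieZhou} for recent work with input constraints. For nonlinear systems, the same condition on $(A,B)$ gives null controllability near the origin \cite{LeeMarkus}, but says nothing about the size of the region. Vrabel \cite{Vrabel} estimated the region of the linear law $u=Kx/(\omega(T-t))$ under disturbances vanishing at $T$. He showed that it can be made arbitrarily large when $B$ is invertible and $f$ has bounded second derivatives. His local hypotheses also force $\rank B=n$: they require $\|e^{(A+BK)\tau}\|\le k_1e^{-\tilde\lambda\tau}$ with $\tilde\lambda>k_1\|A\|$, so that $\|A\|\,\|(A+BK)^{-1}\|<1$ and $BK$ is invertible. This leaves the question of how large a region linear laws can have when the system is underactuated.

The positive answers known to us need a special structure. Prescribed-time designs, which go back to \cite{Song}, give linear laws with a global region under a linear growth condition \cite{ZhouShi}. Semiglobal stabilization by constant linear gains has been obtained for classes of cascades \cite{Bacciotti} and of feedforward systems \cite{Grognard}. In these designs the gain dominates the nonlinearity.

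Geometric control offers another point of view: the pair $(K,v)$ is an open-loop control which moves all points of $C$ at once. Control of such ensembles and of diffeomorphisms is studied in \cite{AgrachevSarychev,Agrachev,BeauchardPozzoli}. Closest to our setting is the theorem of Duan and Cai \cite{DuanCai} that all affine vector fields, together with one suitable nonlinear field, approximately generate the orientation-preserving diffeomorphisms. Having all affine fields corresponds to $\rank B=n$. Here only those with values in $\im B$ are available, and the drift is given and cannot be reversed. The system need not be globally controllable even for single points. Nor can affine laws approximate all nonlinear closed-loop flows: if $\dv f$ is constant, their flows have constant Jacobian.

We show that, under the following hypotheses, nothing is nevertheless lost in the null controllable region. Call $x$ a \emph{scaling point with factor $\mu\in\R$} if
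\[
f(\mu x')-\mu f(x')\in\R x'\quad\text{for all }x'\in x+\im B.
\]
\begin{itemize}
\item[(H1)] The pair $(A,B)$ is controllable.
\item[(H2)] $\rank B\ge2$.
\item[(H3)] $f$ is not of the form $Ax+(q^\top x)x$ with $q\ne0$.
\item[(H4)] The set of scaling points with a factor $\mu\notin\{0,1\}$ has empty interior.
\item[(H4$'$)] $f$ is odd, and the set of scaling points with a factor $\mu\notin\{0,\pm1\}$ has empty interior.
\end{itemize}
For example, if $f-Ax$ is a homogeneous quadratic map, (H4) says only that $f(x)-Ax$ is not everywhere parallel to $x$. The same is true of (H4$'$) for a homogeneous cubic map. Assuming (H1) and (H2), we treat three cases for the drift $f$ and a given feedback $k$:
\begin{itemize}
\item[(a)] (H3) holds and $k$ is arbitrary;
\item[(b)] (H4) holds and $k(t,0)=0$;
\item[(c)] (H4$'$) holds and $k$ is odd in $x$.
\end{itemize}
Theorem~\ref{main} states that a compact set steered by $k$ in time $T_0$ is steered in any time $T>T_0$ by an affine law in case (a), and by a linear law in cases (b) and (c). The conditions on $k$ are satisfied by every linear law, so the theorem characterizes the sets that these laws can steer.

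The proof uses the nonlinearity of the plant to produce the nonlinearity which the controller lacks. Section~\ref{tech} collects standard tools and Section~\ref{aux} proves the theorem. Section~\ref{calc} contains an example, Section~\ref{glob} the semiglobal consequences, and Section~\ref{counter} shows that neither (H2) nor (H3) can be omitted.

\section{Technical results: terminal controller and closed-loop flows}\label{tech}

Near the origin we use a time rescaling, as in \cite{Vrabel}, together with the weighted state rescaling customary in prescribed-time control (compare \cite{Song,Zhou}). The exponent $2n-2$ is not optimized.

\begin{lem}\label{terminal}
Assume (H1), $n\ge2$ and $0\le T_0<T$. There are a smooth matrix function $K_*$ on $[0,T)$ and constants $r,c>0$ with the following property. If $t_1\in[0,T_0]$, $|x(t_1)|\le r$ and $|w(t)|\le M(T-t)^{2n-2}$ with $M\le r$, then the law $u=K_*(t)x$ gives
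\[
|x(t)|+|u(t)|\le c\,(|x(t_1)|+M)(T-t),\qquad t_1\le t<T.
\]
If $f$ is linear, $r$ may be arbitrarily large.
\end{lem}

\begin{proof}
After linear changes of variables and a preliminary linear feedback, the system consists of Brunovsk\'y chains of length at most $n$,
\[
\dot x_{i,1}=u_i+R_{i,1},\qquad \dot x_{i,j}=x_{i,j-1}+R_{i,j},\qquad R=O(|x|^2+|w|).
\]
Put $s=T-t$, $\tau=-\ln s$, $x_{i,j}=s^{n+j-1}a_{i,j}$ and $u_i=s^{n-1}a_{i,0}$. Then
\[
da_{i,j}/d\tau=(n+j-1)a_{i,j}+a_{i,j-1}+s^{-(n+j-2)}R_{i,j},\qquad j\ge1.
\]
Let $a=(a_{i,j})_{j\ge1}$. For $|a|\le1$ and $s\le T$ the last term is $O(|a|^2+M)$. The linear part is controllable from the inputs $a_{i,0}$, so a constant linear feedback makes it Hurwitz. A quadratic Lyapunov function then bounds $|a|$ by a constant times the sum of its initial value and $M$, provided both are small. Smallness is not needed if $f$ is linear. Since $T-t_1\in[T-T_0,T]$ and $n\ge2$, the estimate follows.
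\end{proof}

\begin{rmk}\label{finish}
Assume (H1) and $n\ge2$, and let a continuous feedback make the solutions from $C$ tend to $0$ uniformly as $t\to\infty$. Once they are small, we may pass over a short time interval to a time shift of $K_*(t)x$. This gives a feedback that steers $C$ in finite time. It vanishes at the origin, or is odd, if the original one has that property.
\end{rmk}

From here until Theorem~\ref{main} we assume (H1), (H2) and one of the cases (a)--(c), and also that $f$ is nonlinear and $\rank B<n$. Linear changes of variables and removal of redundant inputs preserve the hypotheses and give
\begin{equation}\label{yz}
\dot y=g(y,z),\qquad \dot z=h(y,z)+u,\qquad x=(y,z)\in\R^p\times\R^m,
\end{equation}
with $p\ge1$ and $m\ge2$. Let $A_{ij}$ be the corresponding blocks of $A$. By (H1) the pair $(A_{11},A_{12})$ is controllable. We write $\partial_i=\partial/\partial z_i$, denote the standard basis of $\R^m$ by $e_i$, and call a vector field \emph{vertical} if its $y$-component is zero. A function, map or vector field is \emph{admissible} if it is smooth and, in addition, vanishes at the origin in case (b) and is odd in case (c).

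Consider the reduced system $\dot y=g(y,z)$ with $z$ as input, and put $g^z=g(\cdot,z)$. Let $\mathcal L_0$ be the span of the differences $g^z-g^{z'}$ and of their iterated brackets with the fields $g^{z''}$. Let $\Omega$ be the open set on which $\mathcal L_0$ spans $\R^p$. It contains $0$, because $\mathcal L_0(0)$ contains the columns of all $A_{11}^lA_{12}$. We use two classical facts about analytic systems \cite{SussmannJurdjevic,Jurdjevic}.
\begin{itemize}
\item[(F1)] The rank of $\mathcal L_0$ is constant along trajectories with piecewise constant $z$.
\item[(F2)] For $y\in\Omega$ there is a finite set of values of $z$ such that, for all small $t>0$, the set reached from $y$ at time exactly $t$ with these values has nonempty interior.
\end{itemize}
By (F1) and approximation, the closed set $\R^p\setminus\Omega$ is invariant in both time directions also for continuous $z$. Hence no trajectory of \eqref{yz} enters or leaves $\mathcal O=\Omega\times\R^m$.

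A \emph{gain} is a piecewise constant pair $(K,v)$ on a compact time interval, with $v=0$ in cases (b) and (c). Let $\Phi$ be a continuous map from an open subset of $\mathcal O$ to $\mathcal O$. We call it \emph{attainable in time $\tau\ge0$} if, for every compact subset $C$ of its domain and every $\eps>0$, some gain of duration within $\eps$ of $\tau$ has a closed-loop flow that is defined on $C$ and $\eps$-close to $\Phi$ there. A diffeomorphism of $\mathcal O$ is \emph{reversible} if it and its inverse are attainable in time $0$. Finally, $\F_\tau$ is the set of smooth vector fields $X$ on $\mathcal O$ whose flow $e^{sX}$ is attainable in time $s\tau$ for every $s\ge0$.

The next lemma is the usual saturation method; compare \cite{Jurdjevic,Agrachev,BeauchardPozzoli}.

\begin{lem}\label{calculus}
\begin{itemize}
\item[(i)] $\F_\tau+\F_{\tau'}\subset\F_{\tau+\tau'}$, and $c\F_\tau\subset\F_{c\tau}$ for $c\ge0$.
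\item[(ii)] If $X_j\in\F_{\tau_j}$, $\tau_j\to\tau$ and $X_j$ tends locally uniformly to a smooth field $X$, then $X\in\F_\tau$.
\item[(iii)] If $\Phi$ is reversible and $X\in\F_\tau$, then $\Phi^*X=(D\Phi)^{-1}(X\circ\Phi)\in\F_\tau$.
\item[(iv)] $f\in\F_1$, and $B(Kx+v)\in\F_0$ for every constant gain. The maps $(y,z)\mapsto(y,Ny+Lz)$ with $\det L>0$ are reversible.
\item[(v)] If $Y_t\in\F_1$ is smooth in $(t,x)$, its flow over $[0,\tau]$ is attainable in time $\tau$.
\end{itemize}
\end{lem}

\begin{proof}
Concatenation of gains shows that attainable maps can be composed, the times being added; the outer map is approximated on a compact neighborhood of the image of $C$. Attainability also passes to uniform limits on compact sets when the times converge. Now (i) follows from the Lie--Trotter formula. Statement (ii) follows from Gronwall's inequality, for which only a Lipschitz constant of $X$ is needed. For (iii) use $e^{s\Phi^*X}=\Phi^{-1}\circ e^{sX}\circ\Phi$. For (iv), multiply $f+\eps^{-1}B(Kx+v)\in\F_1$ by $\eps$ and let $\eps\to0$; the listed maps are products of flows of fields $BKx$. For (v), freeze $t$ on short intervals.
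\end{proof}

We shall use this lemma without further reference. Note that $\F_0$ is a convex cone and need not be a linear space.

\section{Auxiliary lemmas and the main result}\label{aux}

\subsection{Part I: Nonlinear functions of the unactuated variables}

\begin{lem}\label{shear0}
For every admissible $\phi:\Omega\to\R^m$, the vertical field $\phi(y)\cdot\partial_z$ belongs to $\F_0$.
\end{lem}

\begin{proof}
Let $W$ be the linear space of analytic functions $\alpha$ on $\R^p$ such that $\alpha(y)\,b\cdot\partial_z\in\F_0$ for all $b\in\R^m$. It contains the linear functions. In case (a) it contains the constants. In the other cases its elements vanish at $0$, since all closed-loop flows fix the origin. It suffices to approximate every admissible function by elements of $W$, uniformly on compact subsets of $\Omega$.

\smallskip
\emph{Step 1: $W$ is a module.} If $\phi$ is analytic and $\phi\cdot\partial_z\in\F_0$, then $\phi\in W^m$. Indeed, $(L\phi)\cdot\partial_z\in\F_0$ for $\det L>0$, hence in the limit for singular $L$. Because $m\ge2$, this includes $L=be_i^\top$.

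For $\phi\in W^m$ the map $\Phi_\eps(y,z)=(y,\phi(y)+\eps z)$ is reversible. As $\eps\to0$, the fields $\eps\Phi_\eps^*f\in\F_\eps$ tend to $F(\phi)\cdot\partial_z$, where
\[
F(\phi)=h(y,\phi)-D\phi\,g(y,\phi).
\]
So $F$ maps $W^m$ into itself. Put
\[
X_\phi=g(y,\phi(y))\cdot\partial_y,\qquad Q_\phi=\partial_zh(y,\phi)-D\phi\,\partial_zg(y,\phi).
\]
Differentiating $F(\phi+t\alpha e_j)$ at $t=0$, we find that
\begin{equation}\label{entries}
\text{all entries of }\ \alpha Q_\phi-(X_\phi\alpha)I\ \text{ lie in }W\qquad(\alpha\in W,\ \phi\in W^m).
\end{equation}
Let $\mathcal A$ be the algebra of analytic functions $a$ on $\R^p$ with $aW\subset W$. By \eqref{entries} it contains the off-diagonal entries of $Q_\phi$ and the differences of its diagonal entries. The operator $X_\phi-(Q_\phi)_{11}$ preserves $W$, and its commutator with multiplication by $a$ is multiplication by $X_\phi a$. Hence $X_\phi\mathcal A\subset\mathcal A$.

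\smallskip
\emph{Step 2: $\mathcal A$ contains a nonconstant function.} Suppose not. Then $Q_\phi(y)-Q_\phi(0)$ is a multiple of $I$ for all $y$ and all $\phi\in W^m$. Write $\partial_zg=A_{12}+R_1$ and $\partial_zh=A_{22}+R_2$, and fix $x=(y,z)$ with $y\ne0$. Using linear $\phi$, we see that $R_2(x)-NR_1(x)$ is a multiple of $I$ whenever $Ny=z$. We may add to $N$ any matrix $e_1\xi^\top$ with $\xi^\top y=0$. Since $e_1\xi^\top R_1$ has rank less than $m$, it must vanish. Therefore
\[
R_1=y\kappa^\top,\qquad R_2=z\kappa^\top+\lambda I,
\]
with $\kappa(x)\in\R^m$ and $\lambda(x)\in\R$ analytic for $y\neq0$. For $i\ne j$ the identity $y_1(R_2)_{ij}=z_i(R_1)_{1j}$ shows that $(R_1)_{1j}$ vanishes on $\{y_1=0\}$. So $\kappa_j=(R_1)_{1j}/y_1$ and $\lambda$ extend analytically to $\R^n$, and $\lambda(0)=0$.

We now have $\partial_j(f-Ax)=\kappa_jx+\lambda Be_j$. For $i\ne j$ and $y\ne0$ the vectors $x,Be_i,Be_j$ are independent, so equality of mixed derivatives gives $\kappa_j=\partial_j\lambda$. Thus
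\begin{equation}\label{radial}
f(x)=Ax+\lambda(x)x+\bigl(g_0(y),h_0(y)\bigr),\qquad g_0,h_0=O(|y|^2).
\end{equation}

We claim that $W$ consists of affine functions. Otherwise some element of $W$ vanishes at $0$ to an exact order $d\ge2$. Let $P\ne\{0\}$ be the space of Taylor terms of degree $d$ of the functions $\alpha\in W$ with $\alpha=O(|y|^d)$. Take such an $\alpha$, with term $\pi\in P$. For $\phi=\alpha e_i$ and $j\neq i$, constancy of $(Q_\phi)_{ij}$ reads
\[
D\alpha\,A_{12}e_j=(\alpha-D\alpha\,y)\,\kappa_j(y,\phi)=O(|y|^d).
\]
Hence $D\pi\,A_{12}=0$. Moreover $X_0\alpha-(Q_0)_{11}\alpha\in W$, so $D\pi\,A_{11}y\in P$. Differentiating this polynomial, we see that the subspace $\{\xi:D\pi\,\xi\equiv0\text{ for all }\pi\in P\}$ is invariant under $A_{11}$. It contains $\im A_{12}$, so it equals $\R^p$. Then $P=\{0\}$, and the claim is proved.

By \eqref{radial}, $F(Ny+b)$ differs by an affine function from
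\[
\lambda(y,Ny+b)\,b+h_0(y)-Ng_0(y).
\]
This expression must therefore be affine whenever $Ny+b\in W^m$. Taking $b=0$ gives $g_0=0$ and $h_0=0$. Then every point is a scaling point with every factor, contrary to (H4) and (H4$'$). In case (a) we may also take $b\ne0$. It follows that $\lambda$ is affine on a dense set of lines, hence on all lines, so $\lambda=q^\top x$. This contradicts (H3), because $f$ is nonlinear.

\smallskip
\emph{Step 3: Separation of points.} Let
\[
Z=\{(y,y'):a(y)=a(y')\text{ for all }a\in\mathcal A\}.
\]
This closed set is preserved when both points move along the same field $X_\phi$, $\phi\in W^m$. Indeed, $a(y(t))-a(y'(t))$ is analytic in $t$, and all its derivatives at $0$ vanish because $X_\phi\mathcal A\subset\mathcal A$. By approximation, the same holds when $\phi$ varies piecewise continuously with $t$ in a finite-dimensional subspace of $W^m$.

Let $(y,y')\in Z$ with $y\in\Omega$. We claim that the evaluations at $y$ and at $y'$ are linearly dependent on $W$. If not, they are independent on a two-dimensional subspace $W_0$, and remain so for nearby pairs. Take a short trajectory $y(t)$ from $y$ with an input $z(t)$ as in (F2), and the trajectory $y'(t)$ from $y'$ with input $0$. There is a piecewise continuous $\phi_t\in W_0^m$ with $\phi_t(y(t))=z(t)$ and $\phi_t(y'(t))=0$. Hence $a(y(t))=a(y'(t))$, and the right side does not depend on $z(\cdot)$. By (F2) every $a\in\mathcal A$ is constant on an open set, contrary to Step~2.

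In case (a) the claim gives $y'=y$. In cases (b) and (c), let $y\ne0$. Then there is $\mu$ with $\alpha(y')=\mu\alpha(y)$ for all $\alpha\in W$; in particular $y'=\mu y$. Fix $x=(y,z)$ and apply this to $F(\phi)$ with $\phi$ linear. For $(\Delta_1,\Delta_2)=f(\mu x)-\mu f(x)$ we obtain $\Delta_2=N\Delta_1$ for all $N$ with $Ny=z$. This forces $(\Delta_1,\Delta_2)\in\R x$. So all points $(y,z)$ are scaling points with factor $\mu$.

Now move the pair by the linear maps $N(t)=z(t)y(t)^\top/|y(t)|^2$, with $y(t)$ and $z(t)$ as in (F2). The pair stays in $Z$, and for short times the factor stays close to $\mu$. We obtain an open set of scaling points with factors close to $\mu$. Hence $\mu\in\{0,1\}$ in case (b), and $\mu\in\{0,\pm1\}$ in case (c).

\smallskip
\emph{Step 4: Density.} By Step~3, each class of the equivalence relation $Z$ on $\Omega$ is a point in case (a), lies in a set $\{0,y\}$ in case (b), and lies in a set $\{0,\pm y\}$ in case (c). On each class an admissible function $\beta$ thus agrees with a constant or linear element of $W$.

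Let $C\subset\Omega$ be compact. The quotient $C/Z$ is compact Hausdorff. It has a finite open cover such that, over the $i$-th member, $|\beta-\alpha_i|<\eps$ for some $\alpha_i\in W$. By the Stone--Weierstrass theorem, a subordinate partition of unity can be approximated by functions $a_i\in\mathcal A$. Then $\sum a_i\alpha_i\in W$ is within $2\eps$ of $\beta$ on $C$.
\end{proof}

\subsection{Part II: Vertical fields without divergence}

Let $\Sigma$ be the closed set of those $y$ for which $g(y,\cdot)$ is constant. Let $\mathcal D$ be the space of functions in $C_c^\infty(\Omega\setminus\Sigma)$, required to be even in case (c). In that case $\Omega$ and $\Sigma$ are symmetric, and we always take neighborhoods symmetric and partitions of unity even.

\begin{lem}\label{shearl}
Every admissible field $\beta(y)z_1^l\partial_2$ with $l\ge0$ and $\beta\in C_c^\infty(\Omega\setminus\Sigma)$ belongs to $\F_0$.
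\end{lem}

\begin{proof}
We use induction on $l$; the case $l=0$ is contained in Lemma~\ref{shear0}. Fix $y_0\in\Omega\setminus\Sigma$. Pulling $f$ back by a suitable map $(y,Ny+Lz)$, we obtain a field $\tilde f=(\tilde g,\tilde h)\in\F_1$ such that $\nu(y)=\partial_1\tilde g(y,0)$ is nonzero at $y_0$. For $y_0=0$ this uses $A_{12}\ne0$. In case (c), $\nu$ is even.

Suppose that $\pm\alpha(y)z_1^l\partial_2$ are admissible and lie in $\F_0$. Then
\[
\Phi_\eps(y,z)=(y,\ z_1,\ \alpha z_1^l+\eps^2z_2,\ \eps z_3,\dots,\eps z_m)
\]
is reversible. The limit of $\eps^2\Phi_\eps^*\tilde f$ is an admissible field $\sigma(y,z_1)\partial_2\in\F_0$, where
\begin{equation}\label{sigma}
\sigma=\bigl(\tilde h_2-z_1^lD\alpha\,\tilde g-l\alpha z_1^{l-1}\tilde h_1\bigr)(y,z_1,\alpha z_1^l,0,\dots,0).
\end{equation}
Let $\sigma_i(y)$ be the Taylor coefficient of $z_1^i$ in $\sigma$.

\smallskip
\emph{From $l=0$ to $l=1$.} Subtract $\sigma_0\partial_2$, which Lemma~\ref{shear0} allows, pull back by $z\mapsto\eps z$, and let $\eps\to0$. This gives $\sigma_1z_1\partial_2\in\F_0$, with $\sigma_1=(\partial_1\tilde h_2-D\alpha\,\partial_1\tilde g)(y,\alpha e_2)$. Put $\xi=\nu(y_0)$ and $U=\{y\in\Omega:\xi^\top\nu(y)\ne0\}$, and let $\beta\in\mathcal D$ be supported in $U$. The admissible choice
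\[
\alpha=-j^{-1/2}\beta\,\frac{\sin(j\xi^\top y)}{\xi^\top\nu}
\]
gives, locally uniformly as $j\to\infty$,
\begin{equation}\label{osc}
j^{-1/2}\sigma_1=\beta\cos(j\xi^\top y)+O(j^{-1/2}).
\end{equation}

To remove the oscillation, let $\mathcal G$ be the semigroup of continuous matrix functions $G$ on $\Omega$ for which $(y,G(y)z)$ is attainable in time $0$. Let $\mathfrak m$ be the set of continuous matrix functions $M(y,\theta)$, $2\pi$-periodic in $\theta$, with the following property: for every $s\in\R$ and on every compact subset of $\Omega$, the uniform distance from $\exp(sM(y,j\xi^\top y))$ to $\mathcal G$ tends to $0$ as $j\to\infty$. The product formulas for the exponentials of a sum and of a commutator converge uniformly on bounded sets of matrices. Hence $\mathfrak m$ is a Lie algebra.

Let $E_{ij}$ be the matrix units and $H=E_{11}-E_{22}$. The algebra $\mathfrak m$ contains the constant matrices. By \eqref{osc}, applied to $\pm\beta$ and to $j$ and $2j$, it contains $\beta\cos\theta\,E_{21}$ and $\beta\cos2\theta\,E_{21}$. Brackets with $E_{12}$ let us replace $E_{21}$ here by $H$ or $E_{12}$. Choose $\beta'\in\mathcal D$ supported in $U$ with $\beta'\beta=\beta$. Then
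\[
\beta H=2\,[\beta'\cos\theta\,E_{12},\ \beta\cos\theta\,E_{21}]-\beta\cos2\theta\,H\in\mathfrak m,
\]
and a further bracket gives $\beta E_{21}\in\mathfrak m$. These elements do not depend on $\theta$, so their exponentials lie in $\mathcal G$. With a partition of unity we conclude that
\begin{equation}\label{linear}
\beta z_1\partial_2\in\F_0,\qquad \beta(z_1\partial_1-z_2\partial_2)\in\F_0\qquad\text{for all }\beta\in\mathcal D.
\end{equation}

\smallskip
\emph{From $l\ge1$ to $l+1$.} Let $0\le\chi\in\mathcal D$. By \eqref{linear} with $\beta=\pm\ln(1+\chi/\eps)$, the map which multiplies $z_1$ and divides $z_2$ by $\chi+\eps$ is reversible. Pulling back $\sigma\partial_2$ and letting $\eps\to0$ gives $\chi\sigma(y,\chi z_1)\partial_2\in\F_0$. By induction we may subtract its Taylor terms of degree at most $l$ in $z_1$. We then pull back by $z_1\mapsto\eps z_1$, divide by $\eps^{l+1}$, and obtain in the limit
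\begin{equation}\label{top}
\chi^{l+2}\sigma_{l+1}z_1^{l+1}\partial_2\in\F_0.
\end{equation}

If $\alpha(y_0)=0$, then \eqref{sigma} gives $\sigma_{l+1}(y_0)=c-D\alpha(y_0)\nu(y_0)$, with $c$ independent of $\alpha$. We can prescribe $D\alpha(y_0)$ freely, except in case (c) with $y_0=0$ and $l$ odd. Apart from this exception, two choices of $\alpha$ give coefficients $\sigma_{l+1}=\sigma^\pm$ with $\sigma^+\sigma^-<0$ on a neighborhood of $y_0$. Let $\beta z_1^{l+1}\partial_2$ be admissible, with $\beta$ compactly supported in this neighborhood. Then
\[
\beta=\beta_+\sigma^++\beta_-\sigma^-,\qquad \beta_\pm=\max(\beta/\sigma^\pm,0).
\]
The functions $\beta_\pm$ are even in case (c), and they are uniform limits of functions $\chi^{l+2}$. So \eqref{top} gives $\beta z_1^{l+1}\partial_2\in\F_0$, and a partition of unity completes the step. In case (c) with $l$ odd, $\beta$ is odd. It is then a uniform limit of odd functions vanishing near $0$, so the point $y_0=0$ is not needed.
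\end{proof}

The decomposition into shears in the next proof is due to Anders\'en \cite{Andersen}.

\begin{lem}\label{divfree}
Every admissible vertical field $X$ on $\R^n$ with $\dv X=0$ belongs to $\F_0$.
\end{lem}

\begin{proof}
We have $X_i=\sum_j\partial_jP_{ij}$ for the smooth antisymmetric matrix
\[
P_{ij}=\int_0^1t^{m-2}\bigl(z_jX_i(y,tz)-z_iX_j(y,tz)\bigr)\,dt.
\]
Approximate it locally in $C^1$ by antisymmetric polynomial matrices, and recall that the polynomials in $z$ are spanned by powers of linear forms $\ell(z)$. It follows that $X$ is a locally uniform limit of finite sums of fields $\beta(y)\ell(z)^l\,b\cdot\partial_z$ with $\ell(b)=0$. Each term can be made admissible, by subtracting its value at the origin in case (b) and by taking its odd part in case (c). A linear change of $z$ with positive determinant turns a nonzero term into $\pm\beta z_1^l\partial_2$. Lemma~\ref{shearl} therefore gives $\chi X\in\F_0$ for every $\chi\in\mathcal D$.

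Take $\chi_j\in\mathcal D$ with values in $[0,1]$, eventually equal to $1$ on each compact subset of $\Omega\setminus\Sigma$. We claim that $e^{s(f+\chi_jX)}\to e^{s(f+X)}$ uniformly on compact subsets of the domain of the latter in $\mathcal O$. Otherwise, for some small $\delta>0$, we find trajectories of $f+\chi_jX$ which reach distance $\delta$ from the trajectories of $f+X$ with the same initial points. Stop them at the first such time. A subsequence converges to a Lipschitz curve $x(t)$ in $\mathcal O$ which is not a trajectory of $f+X$. This curve satisfies $\dot y=g(y,z)$ everywhere, and $\dot x=(f+X)(x)$ outside the closed set $J=\{t:y(t)\in\Sigma\}$. So $J$ has positive measure and contains a nonempty perfect set $J_*$.

The fields $g^z-g^{z'}$ vanish on $y(J_*)$, and for $t\in J_*$ we have $\dot y(t)=g^z(y(t))$ for every $z$. If a field $Y$ vanishes on $y(J_*)$, then so does $DY\,g^z$, because $J_*$ has no isolated points, and hence so does $[g^z,Y]$. Thus all of $\mathcal L_0$ vanishes on $y(J_*)\subset\Omega$. This contradiction proves the claim.

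Consequently $f+X\in\F_1$. Apply this to $X/\eps$, multiply by $\eps$ and let $\eps\to0$.
\end{proof}

\subsection{Part III: Removal of the volume constraint}

The condition $\dv X=0$ in Lemma~\ref{divfree} cannot simply be dropped, by the remark on Jacobians in the introduction. We shall instead reproduce only the $y$-component of the given closed loop. The staircases with disjoint gaps used below are a device from Kolmogorov's superposition theorem \cite{Kolmogorov}. An integral $\int_0^{z_1}$ is taken with all other variables fixed.

\begin{lem}\label{relax}
Let $\psi:\R^n\to\R$ be admissible and $\Psi(y,z)=(y,\psi(y,z),z_2,\dots,z_m)$. If an admissible field $Y$ on $\R^n$ has $y$-component $g\circ\Psi$ and divergence $(\dv f)\circ\Psi$, then $Y\in\F_1$.
\end{lem}

\begin{proof}
For an admissible map $\Phi:\R^n\to\R^n$ which preserves $y$, put
\[
Y_\Phi=(g\circ\Phi)\cdot\partial_y+\Bigl(\int_0^{z_1}\bigl[(\dv f)\circ\Phi-\dv_y(g\circ\Phi)\bigr]\Bigr)\partial_1.
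\]
This field is admissible and has divergence $(\dv f)\circ\Phi$. By Lemma~\ref{divfree} it suffices to prove $Y_\Psi\in\F_1$. If $\Phi$ is a diffeomorphism of $\R^n$ with constant Jacobian, then $Y_\Phi-\Phi^*f$ is vertical and has no divergence. So $Y_\Phi\in\F_1$ if, in addition, $\Phi$ is reversible. We approximate $Y_\Psi$ by averages of such fields.

Fix $R\ge1$, $\delta\in(0,1)$ and an integer $n_0$, and put $\eps=\delta/(4R)$. For $1\le i\le n_0$ let $G_i$ be the set of $t\in\R$ for which the fractional part of $|t|/\delta$ lies in $(\frac{i}{n_0+2},\frac{i+1}{n_0+2})$. These sets are disjoint. Choose smooth odd functions $\zeta_i$ with $|\zeta_i(t)-t|\le\delta$ which take values in $\delta\mathbb Z$ outside $G_i$. Choose a smooth odd $\delta$-periodic function $\omega$ with $|\omega|\le2R$ and $\omega(t)=t/\eps$ for $|t|\le\delta/4$. Let $\Phi_i$ replace $(z_1,z_2)$ by $(\hat z_1,\hat z_2)$, where
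\[
\hat z_2=\zeta_i(z_2)+\eps z_1,\qquad
\hat z_1=\psi\bigl(y,\omega(\hat z_2),\hat z_2,z_3,\dots,z_m\bigr)-\eps z_2.
\]
This is the linear map $(z_1,z_2)\mapsto(-\eps z_2,\eps z_1)$, followed by the time-one flows of
\[
\zeta_i(-z_1/\eps)\,\partial_2\qquad\text{and}\qquad\psi(y,\omega(z_2),z_2,\dots,z_m)\,\partial_1.
\]
It has Jacobian $\eps^2$ and is reversible by Lemma~\ref{divfree}.

On the ball $|x|\le R$, the maps $\Phi_i$ and $\partial_y\Phi_i$ are bounded independently of $i$, $n_0$ and $\delta$. If moreover $z_2\notin G_i$, then $\omega(\hat z_2)=z_1$, so $\Phi_i-\Psi$ and $\partial_y(\Phi_i-\Psi)$ are $O(\delta)$. The formula for $Y_\Phi$ involves only $\Phi$ and $\partial_y\Phi$, along a segment on which $z_2$ is constant. Hence $Y_{\Phi_i}-Y_\Psi$ is $O(1)$ on the ball, and $O(\delta)$ where $z_2\notin G_i$. Each $z_2$ lies in at most one $G_i$, so
\[
\frac1{n_0}\sum_{i=1}^{n_0}Y_{\Phi_i}=Y_\Psi+O(\delta+1/n_0)\qquad\text{for }|x|\le R.
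\]
Since $\F_1$ is convex and closed, $Y_\Psi\in\F_1$.
\end{proof}

\begin{lem}\label{transfer}
Let $k$ be continuous on $[0,T_1]\times\R^n$, with $k(t,0)=0$ in case (b) and $k$ odd in $x$ in case (c). Let $\{|x|<r\}\subset\mathcal O$. Suppose that all solutions with $u=k(t,x)$ starting in a compact set $C$ exist on $[0,T_1]$ and satisfy $|x(T_1)|<r$. Then there are gains of duration arbitrarily close to $T_1$ whose flows map $C$ into $\{|x|<r\}$.
\end{lem}

\begin{proof}
By Kamke's convergence theorem \cite[Theorem II.3.2]{Hartman}, the hypothesis on the solutions persists under locally uniform approximation of $k$. So we may assume that $k$ is smooth and that $V_t=f+Bk(t,\cdot)$ is admissible. The trajectories $x(t)$ from $C$ lie in $\mathcal O$, and in some open ball $\mathcal B$ centered at $0$.

Let $\chi\in C_c^\infty(\R^n)$ be even and equal to $1$ on $\mathcal B$. Solve by characteristics
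\[
\partial_t\rho+\chi\,(D\rho\,V_t+\rho\,\dv_zk)=0,\qquad\rho(0,\cdot)=1.
\]
The solution is smooth and positive, equals $1$ outside the support of $\chi$, and is even in case (c). Let $\Theta_t$ be the map which replaces $z_1$ by $\int_0^{z_1}\rho$. It is an admissible diffeomorphism of $\R^n$ with Jacobian $\rho$, and $\Theta_0$ is the identity. Its inverse $\Psi_t$ has the form required in Lemma~\ref{relax}.

The curves $\Theta_t(x(t))$ are trajectories of the admissible field
\[
\hat Y_t=(\partial_t\Theta_t+D\Theta_t\,V_t)\circ\Psi_t,
\]
whose $y$-component is $g\circ\Psi_t$. By Liouville's formula,
\[
(\dv\hat Y_t)\circ\Theta_t=\dv V_t+\frac{\partial_t\rho+D\rho\,V_t}{\rho}=\dv f\qquad\text{on }\mathcal B.
\]
Together with any point, $\Theta_t(\mathcal B)$ contains the segment parallel to the $z_1$-axis which joins it to $\{z_1=0\}$. Therefore
\[
Y_t=\hat Y_t+\Bigl(\int_0^{z_1}\bigl[(\dv f)\circ\Psi_t-\dv\hat Y_t\bigr]\Bigr)\partial_1
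\]
coincides with $\hat Y_t$ on $\Theta_t(\mathcal B)$. By Lemma~\ref{relax}, $Y_t\in\F_1$, so its flow over $[0,T_1]$ is attainable in time $T_1$. Since $\Theta_t$ preserves $y$, this flow maps $C$ onto a compact subset of $\{|y|<r\}$. It remains to compose it with $(y,z)\mapsto(y,\eps z)$ for small $\eps$.
\end{proof}

We can now state and prove the main result.

\begin{thm}\label{main}
Let $f$ be real analytic on $\R^n$ with $f(0)=0$, and assume (H1) and (H2). Let a continuous feedback $k$ steer a compact set $C$ in time $T_0$ when $w=0$, and let $T>T_0$. Assume one of the following:
\begin{itemize}
\item[(a)] (H3) holds;
\item[(b)] (H4) holds and $k(t,0)=0$;
\item[(c)] (H4$'$) holds and $k$ is odd in $x$.
\end{itemize}
Then there are $M_d>0$ and an affine law $u=K(t)x+v(t)$, smooth on $[0,T)$, which steers $C$ in time $T$ for every disturbance with
\[
|w(t)|\le M_d\,(1-t/T)^{2n-2}.
\]
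The resulting controls are uniformly bounded and tend to $0$ as $t\to T$. In case (a), $v$ vanishes near $T$. In cases (b) and (c), $v\equiv0$.
\end{thm}

\begin{proof}
If $f$ is linear, Lemma~\ref{terminal} suffices. Otherwise take $K_*$ and $r$ from that lemma. We first find a gain of some duration $t_1\in(0,T_0)$ which maps $C$ into $\{|x|<r\}$. If $\rank B=n$, take $BK=-cI$ with $c$ large. If $\rank B<n$, decrease $r$ so that the ball lies in $\mathcal O$, and apply Lemma~\ref{transfer} with $T_1<T_0$ close to $T_0$.

The inclusion in the open ball persists under $L^1$-small changes of $K$, $v$ and $w$. We may thus make the gain smooth and equal to $(K_*,0)$ near $t_1$, keeping $v=0$ in cases (b) and (c), and we may allow a small $M_d$. On $[t_1,T)$ we use $K_*$ and apply Lemma~\ref{terminal}.
\end{proof}

\section{Explicit calculation of a null controllable region}\label{calc}

By Theorem~\ref{main}, the region of linear laws can be found with whichever nonlinear feedback is convenient. From now on $\gamma(s)=s/(1+s^2)$, the nonlinearity in the examples of \cite{Vrabel}. Its range is $[-\frac12,\frac12]$.

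\begin{ex}
Consider
\[
\dot y_1=y_1^2+\gamma(z_1+y_2^2),\qquad \dot y_2=y_2^2+\gamma(z_2+y_1^2),\qquad \dot z=u\in\R^2.
\]
We claim that a compact set is steered in finite time by a linear law if and only if it lies in
\[
\mathcal X_0=\{y_1<1/\sqrt2,\ y_2<1/\sqrt2\}.
\]
The condition is necessary, since $\dot y_i\ge0$ for $y_i\ge1/\sqrt2$.

Hypotheses (H1) and (H2) are clear. The $z$-component of $f$ is zero, so over a scaling point $f(\mu x)=\mu f(x)$ for all $z\neq0$. Letting $z_1\to\infty$ gives $(\mu^2-\mu)y_1^2=0$, and (H4) holds. Put
\[
d_1=z_1+y_2^2+\sqrt2y_1,\qquad d_2=z_2+y_1^2+\sqrt2y_2,
\]
and choose the feedback for which $\dot d=-cd$. It vanishes at the origin, and
\[
\dot y_i=y_i^2-\frac{\sqrt2y_i}{1+2y_i^2}+O(|d_i|).
\]
Without the last term, the right side has the sign of $-y_i$ for $y_i<1/\sqrt2$. Also $\int_0^\infty|d_i|\,dt=|d_i(0)|/c$. So for large $c$ a given compact subset of $\mathcal X_0$ tends to $0$ uniformly. Remark~\ref{finish} and Theorem~\ref{main}(b) prove the claim.
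\end{ex}

\section{Remark on global null controllability and stabilization}\label{glob}

The global theorem of \cite{Vrabel} provides, for every ball, a linear law steering it in the prescribed time. In cases (b) and (c), Theorem~\ref{main} gives this conclusion for every $T>T_0$, as soon as each ball is steered in time $T_0$ by some continuous feedback of the required kind. It needs neither invertibility of $B$ nor bounds on the derivatives of $f$. There is also an asymptotic version, in which the gain stays bounded.

\begin{thm}
Assume (H1) and (H2). Let a continuous feedback $k(x)$ with $k(0)=0$ make the origin asymptotically stable, with region of attraction $\mathcal R$. Suppose that (H4) holds, or that (H4$'$) holds and $k$ is odd. Then for every compact $C\subset\mathcal R$ there are a smooth periodic $K(t)$ and constants $c,\lambda>0$ such that the solutions of $\dot x=f(x)+BK(t)x$ with $x(0)\in C$ satisfy
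\[
|x(t)|\le ce^{-\lambda t}|x(0)|,\qquad t\ge0.
\]
In particular, if $\mathcal R=\R^n$, periodic linear feedback stabilizes the system semiglobally.
\end{thm}

\begin{proof}
Take $K_*$ and $r$ from Lemma~\ref{terminal} with $T_0=0$ and $T=1$. Decrease $r$ so that the ball $\{|x|\le r\}$ lies in $\mathcal R$, and in $\mathcal O$ if $\rank B<n$. Add this ball to $C$. Compact subsets of $\mathcal R$ are attracted uniformly. So Lemma~\ref{transfer}, or a high gain if $\rank B=n$, gives a linear gain which maps $C$ into the ball. By Gronwall's inequality it multiplies $|x|$ by at most a constant.

Follow this gain by $K_*$ restricted to $[0,1-\eps]$. For small $\eps$ the resulting map $P$ satisfies $|P(x)|\le\frac14\min(|x|,r)$ on $C$. An $L^1$-small change of the gain alters $P(x)$ by a small multiple of $|x|$. We can therefore make the periodic extension smooth and keep the bound with $\frac12$ in place of $\frac14$. Iteration gives the estimate.
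\end{proof}

\section{Two counterexamples}\label{counter}

In each example a set of four points is steered by a continuous feedback vanishing at the origin, but by no affine law in any time.

\begin{ex}[One input]
With a large constant $L$, consider
\begin{align*}
\dot y_1&=y_1^3\bigl(\tfrac12+\gamma(z)\bigr)+(1-y_1^2)\bigl(\gamma(z)-2y_1\bigr),\\
\dot y_2&=y_2^3\bigl(\tfrac12-\gamma(z)\bigr)+(1-y_2^2)\bigl(\gamma(z)-3y_2\bigr),\\
\dot z&=L(y_1^2-y_2^2)(1+z^2)+u.
\end{align*}
Hypotheses (H1) and (H3) hold. So does (H4), as the third component at $z=0$ shows. For any input, the sets $\{|y_i|\ge1\}$ are forward invariant, and $|y_i|$ decreases at a uniform rate while $0.5\le|y_i|\le0.6$. Let $C$ consist of the points $x^{1},x^{2}=(\pm r,0,0)$ and $x^{3},x^{4}=(0,\pm r,0)$, with $r<1$ close to $1$.

Let $\vartheta$ be smooth, equal to $0$ on $[-0.5,0.5]$ and to $1$ outside $(-0.6,0.6)$. A smooth feedback vanishing at the origin enforces $z=\theta(t)(\vartheta(y_2)-\vartheta(y_1))$ along the four trajectories. Here $\theta$ rises from $0$ to $1$ so fast that no $|y_i|$ reaches $1$ meanwhile. Afterwards the first two trajectories obey $\dot y_1=-(1-y_1^2)(\frac12+2y_1)$ while $|y_1|\ge0.6$. The other two obey $\dot y_2=(1-y_2^2)(\frac12-3y_2)$ while $|y_2|\ge0.6$. So all four enter the square $[-0.5,0.5]^2$, where $z=0$ and $y\to0$. By Remark~\ref{finish}, $C$ can be steered.

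Suppose that an affine law steers $C$, with trajectories $(y^i,z^i)$. The points $y^i$ stay in $(-1,1)^2$, where $|\dot y|$ is bounded by an absolute constant. Hence there are $t_0,c_1>0$, independent of $L$, of the law and of $r$ near $1$, such that the following holds on $[0,t_0]$. Each $y^i$ stays close to its initial position, with $|y^i|_\infty\ge0.8$. The relations $\sum\mu_i=0$, $\sum\mu_iy^i=0$, $\mu_1=1$ determine a vector $\mu(t)$ close to $(1,1,-1,-1)$, with
\[
|\dot\mu_i|\le c_1,\qquad \mu_i\bigl((y_1^i)^2-(y_2^i)^2\bigr)\ge\tfrac14.
\]
Fix $L\ge4c_1$ and put $S=\sum\mu_iz^i$. If $K_3(t)$ is the coefficient of $z$ in the law, then
\[
\dot S\ge K_3S+\sum_i\Bigl(\tfrac L4\bigl(1+(z^i)^2\bigr)-c_1|z^i|\Bigr)\ge K_3S.
\]
Since $S(0)=0$, we have $S\ge0$. At each time, therefore, $z^i\ge0$ for some $i\le2$ or $z^i\le0$ for some $i\ge3$. For $d=\sum(1-|y^i|_\infty)$ the equations then give $\dot d\le7d-\frac14$. If $d(0)=4(1-r)<\min(1/56,t_0/8)$, then $d$ reaches $0$ before $t_0$. This is a contradiction.
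\end{ex}

\begin{ex}[A Riccati field]
The system
\[
\dot y_i=iy_i+z_1+z_1y_i\quad(i=1,2,3),\qquad\dot z=z_1z+u,\quad z\in\R^2,
\]
has drift $Ax+z_1x$ and satisfies (H1) and (H2). Along a trajectory on $[0,T]$ put $\rho(t)=\exp(-\int_0^tz_1)$. Extend $\rho$ as a constant beyond $T$, and let $\varrho(s)=\rho(-\ln s)$. The functions $V_i=\rho(1+y_i)$ satisfy $\dot V_i=i(V_i-\rho)$. Hence $y(T)=0$ if and only if
\begin{equation}\label{moments}
1+y_i(0)=i\int_0^1s^{i-1}\varrho(s)\,ds,\qquad i=1,2,3.
\end{equation}

Let $\varrho_0>0$ be smooth, constant on $[0,0.9]$, equal to $1$ near $1$, and of integral less than $\eps$. Let $b\ge0$ be smooth, of integral $1$ and supported in $[-\eps,\eps]$. For $j=1,\dots,4$ put $\varrho_j(s)=\varrho_0(s)+b(s-j/5)$, and define $x^j=(y^j,0)$ by \eqref{moments}. Take $T=\ln10$, $z_1=-\dot\rho_j/\rho_j$ and $z_2=jt(T-t)$. For small $\eps$ this gives trajectories from the $x^j$ to $0$ which are distinct and nonzero at each $t<T$. Their controls therefore extend to a smooth feedback on $[0,T)\times\R^5$ that vanishes at $x=0$.

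The points $x^j$ depend quadratically on $j$, so $x^1+3x^3=3x^2+x^4$. Under an affine law, $(\rho,\rho x)$ solves a linear differential equation. If such a law steered the four points in some time, the associated positive densities would thus satisfy
\[
\tilde\varrho_1+3\tilde\varrho_3=3\tilde\varrho_2+\tilde\varrho_4.
\]
But by \eqref{moments}, $\tilde\varrho_j$ and $\varrho_j$ have the same moments of orders $0$, $1$ and $2$. As $\eps\to0$, the mass of $\tilde\varrho_j$ tends to $1$ and concentrates at $j/5$, whatever the law and the time. So the identity is impossible for small $\eps$.

The half-space $\{y_1\le-1\}$ is forward invariant, so a smooth change of $f$ inside $\{y_1<-2\}$ does not affect the argument. Thus analyticity cannot be replaced by $C^\infty$ smoothness in Theorem~\ref{main}(a).
\end{ex}

\section*{Conclusions}

For analytic systems \eqref{sys} with controllable linearization, at least two independent inputs and a drift that is not a Riccati field, memoryless affine laws steer exactly the same compact sets as continuous state feedback, with the same infimal time. Under (H4) linear laws match all feedbacks that vanish at the origin, and under (H4$'$) they match all odd feedbacks. The statement fails for one input and for Riccati fields. We do not claim that (H4) and (H4$'$) are the weakest conditions under which $v$ can be removed. The construction passes through several high-gain limits, and it gives no estimate of the gains, of the size of the control, or of the disturbance margin $M_d$.

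\end{document}
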